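# Minimax bias among all affine equivariant estimators of the shape of a unimodal elliptical distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adrover showed that Tyler's functional has the least maximum bias among monotone M-functionals of scatter, when the model is unimodal elliptical with known location and bias is measured by the condition number. We remove the restriction to M-functionals. For each dimension $m\ge2$ and contamination level $0<\varepsilon<1/2$ we construct a functional, depending on $\varepsilon$, that is bias-minimax among *all* equivariant functionals, simultaneously at every unimodal elliptical model with known location. Tyler's functional is never minimax in this class. The minimax bias equals $\tan^2\{\pi/(4(1-\varepsilon))\}$ if $m=2$ or $\varepsilon\ge0.45$, and it always lies between this number and $3/2$ times this number. The same two bounds hold when location is unknown.

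## 1. Introduction

The shape of an elliptical distribution is its dispersion matrix up to a positive factor. It determines the correlations and the principal axes. The robustness of a shape functional is commonly measured by the largest condition number it can produce when a fraction $\varepsilon$ of a spherical distribution is replaced by arbitrary contamination [Maronna and Yohai (1990)]. For known location and a decreasing density, Adrover (1998, Theorem 5.1) proved that the functional of Tyler (1987) minimizes this maximum bias among the monotone M-functionals of Maronna (1976). All these functionals break down at or before $\varepsilon=1/m$, so the theorem leaves open how small the bias can be made.

Several functionals outside this class tolerate an amount of contamination that does not decrease with $m$. Examples are the projection estimators of Maronna, Stahel and Yohai (1992) and the deepest scatter matrix of Chen, Gao and Ren (2018). The error of the latter is optimal up to a constant factor for small $\varepsilon$. Adrover and Ruiz (2025) obtained its maximum bias curve at the normal model and its breakdown point, $1/3$.

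For general parametric models, He and Simpson (1993) gave a two-point lower bound on the bias, and minimum distance functionals come within a factor of about two of such bounds [Donoho and Liu (1988)]. In our problem that factor multiplies the logarithm of the bias. The two-point bound turns out to be

$$b_0(\varepsilon)=\tan^2\frac{\pi}{4(1-\varepsilon)},$$

so these general arguments locate the minimax bias only between $b_0$ and $b_0^2$.

Our results, for $m\ge2$ and $0<\varepsilon<1/2$, are as follows.

1. For known location there is a functional $\mathbf V_\varepsilon$ that minimizes the maximum bias among all equivariant functionals, at every unimodal elliptical model. Like Tyler's functional, it uses only the directions of the observations. Its maximum bias $\beta_m(\varepsilon)$ is the same at all these models (Theorem 5.1).

2. In every dimension,
$$b_0(\varepsilon)\le\beta_m(\varepsilon)\le b_0(\varepsilon)^{\sqrt{2(1-\varepsilon)}}\le\tfrac32\,b_0(\varepsilon).$$
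Moreover $\beta_m(\varepsilon)=b_0(\varepsilon)$ if $m=2$ or $\varepsilon\ge0.45$ (Theorem 4.2).

3. Tyler's maximum bias is strictly larger than $\beta_m(\varepsilon)$ for every $m$ and $\varepsilon$ (Corollary 5.1).

4. The bounds displayed in item 2 also hold for the minimax bias when neither the location nor the unimodal radial density is known (Theorem 5.2).

We do not obtain a closed form for $\beta_m(\varepsilon)$ when $m\ge3$ and $\varepsilon<0.45$. The optimality in item 1 is exact in that range as well.

The functional is a center of the set of shapes that could have produced the observed distribution. Taking such a center is a standard minimax device; see Riedel (1991) for bias-optimal functionals in group models, and Mostajeran, Grussler and Sepulchre (2020) for related centers of sets of matrices. What has to be shown is that the directions alone suffice, and how large the radius of this set can be. For the radius we prove a sharp inequality for the overlap of two elliptical densities. For normal densities, the total variation distance was determined up to absolute constants by Devroye, Mehrabian and Reddad (2018), but here the exact constant is needed.

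Section 2 fixes notation. Section 3 treats overlaps, Section 4 bounds the radius, and Section 5 contains the optimality results. Proofs are in the Appendix.

## 2. Definitions and notation

Throughout, $m\ge2$ and $0<\varepsilon<1/2$. For symmetric matrices write $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\|A\|^2=\langle A,A\rangle$. The condition number of a positive definite matrix $V$ is $\gamma(V)$. A *shape* is a positive definite $m\times m$ matrix with determinant one, and $\mathscr E_1$ is the set of shapes. Put

$$d(V,\Sigma)=\log\gamma(\Sigma^{-1/2}V\Sigma^{-1/2}).$$

This is Hilbert's projective metric. Its closed balls in $\mathscr E_1$ are compact, and it is invariant under the congruences $\Sigma\mapsto|\det A|^{-2/m}A\Sigma A'$.

A density is *unimodal elliptical* with shape $\Sigma\in\mathscr E_1$ if it has the form $f_0((z-\mu)'\Sigma^{-1}(z-\mu))$ with $f_0$ nonincreasing. For the central model $F_0$ we use the following condition, which corresponds to (A7) and (A9) of Adrover (1998).

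(U) $F_0$ has a density $f_0(z'z)$ with $f_0$ nonincreasing.

Let $\mathscr F_\varepsilon(F_0)$ be the set of all $(1-\varepsilon)F_0+\varepsilon H$, with $H$ any distribution on $\mathbb R^m$. A functional $\mathbf T$ with positive definite values is *equivariant* if, whenever $z\sim G$ and $A$ is nonsingular, its value at the law of $Az$ is a positive multiple of $A\mathbf T(G)A'$. This is affine equivariance of shape with the location fixed at $0$. For spherical $F_0$ it forces $\mathbf T(F_0)$ to be a multiple of $I$, and the *maximum bias* is

$$\underline b(\mathbf T,F_0,\varepsilon)=\sup\{\gamma(\mathbf T(G)):G\in\mathscr F_\varepsilon(F_0)\}.$$

We set it equal to $\infty$ if $\mathbf T$ is undefined somewhere in the neighborhood. Elliptical models reduce to spherical ones by equivariance.

Let $N_\Sigma$ be the centered normal law with covariance $\Sigma$, and $\varphi_\Sigma$ its density. A *cone* is a Borel set $C\subset\mathbb R^m\setminus\{0\}$ with $tC=C$ for all $t>0$. Every centered elliptical law with shape $\Sigma$ and no atom at $0$ gives a cone $C$ the mass $N_\Sigma(C)$.

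The *radius* of a nonempty bounded set $K\subset\mathscr E_1$ is

$$r(K)=\min_{V\in\mathscr E_1}\ \sup_{\Sigma\in K}d(V,\Sigma).$$

By compactness of balls, $r(K)$ is the supremum of the radii of the finite subsets of $K$. The minimizer need not be unique, but one can be chosen equivariantly.

**LEMMA 2.1.** *There is a map $K\mapsto c(K)\in\mathscr E_1$ on nonempty bounded sets that commutes with congruences and satisfies $d(c(K),\Sigma)\le r(K)$ for all $\Sigma\in K$.*

For finite nonempty $S\subset\mathscr E_1$ define

$$M(S)=\int\max_{\Sigma\in S}\varphi_\Sigma,\qquad \beta_m(\varepsilon)=\sup\Big\{e^{r(S)}:M(S)\le\frac1{1-\varepsilon}\Big\}.$$

## 3. Overlap of elliptical densities

The first lemma explains why the radial density plays no part in the minimax bias.

**LEMMA 3.1.** *Under* (U), *for every finite nonempty $S\subset\mathscr E_1$,*
$$\int\max_{\Sigma\in S}f_0(z'\Sigma^{-1}z)\,dz=M(S).$$

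The metric $d$ involves two eigenvalues. We need a measure of separation that involves up to four. Let $\mathscr X$ be the set of symmetric matrices $X$ with $\operatorname{tr}X=0$ and $\|X\|^2\le2$ that have at most two positive and at most two negative eigenvalues. Put

$$\nu(A)=\max_{X\in\mathscr X}\langle A,X\rangle,\qquad \Delta(\Sigma_1,\Sigma_2)=\nu\big(\log(\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2})\big).$$

Then $\nu$ is an orthogonally invariant seminorm. The function $\Delta$ is symmetric and invariant under congruences, and $\Delta\ge d$. For $x\ge0$ let

$$\omega(x)=\frac4\pi\arctan e^{-x/4},\qquad\tau(x)=1-\omega(x).$$

Since $\tau'(x)=1/(2\pi\cosh(x/4))$, the function $\tau$ is increasing and concave, with $\tau(0)=0$. With $D=2\log b_0(\varepsilon)$ we have

$$\omega(D)=2-\frac1{1-\varepsilon},\qquad\tau(D)=\frac\varepsilon{1-\varepsilon}.\tag{3.1}$$

**LEMMA 3.2.** *Let $f_1,f_2$ be unimodal elliptical densities with shapes $\Sigma_1,\Sigma_2$. Their locations and radial densities may differ. Then*
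$$\int\min(f_1,f_2)\le\omega(\Delta(\Sigma_1,\Sigma_2)).$$

Equality holds for the centered normal densities with $\Sigma_1=\operatorname{diag}(e^l,e^{-l},1,\dots,1)$ and $\Sigma_2=I$. To identify $\beta_m(\varepsilon)$ for large $\varepsilon$ we also need an inequality for three densities.

**LEMMA 3.3.** *Let $\Sigma_1,\Sigma_2,\Sigma_3\in\mathscr E_1$. Put $o_{ij}=\int\min(\varphi_{\Sigma_i},\varphi_{\Sigma_j})$, $\bar o=(o_{13}+o_{23})/2$ and $v=1-o_{12}$. Then*
$$M(\{\Sigma_1,\Sigma_2,\Sigma_3\})\ge2-\bar o+\max\Big\{v-\bar o,\ v\big(1-\pi\sqrt{\bar o/2}\big)\Big\}.$$

## 4. Radius of a set of compatible shapes

The metric $d$ is not Euclidean. Nevertheless the variance inequality behind Jung's classical theorem on radius and diameter holds, provided pairs are compared through $\Delta$.

**LEMMA 4.1.** *For $S=\{\Sigma_1,\dots,\Sigma_k\}\subset\mathscr E_1$ there is a probability vector $p$ such that*
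$$\sum_{i,j}p_ip_j\,\Delta(\Sigma_i,\Sigma_j)^2\ge2r(S)^2.$$

The $\varepsilon$-neighborhoods of densities $f_1,\dots,f_k$ have a common member exactly when $\int\max_if_i\le1/(1-\varepsilon)$. The next theorem bounds the radius of their shapes in that case.

**THEOREM 4.1.** *Let $f_1,\dots,f_k$ be unimodal elliptical densities with shapes $\Sigma_1,\dots,\Sigma_k$, and with arbitrary locations and radial densities. If $\int\max_if_i\le1/(1-\varepsilon)$, then*
$$r(\{\Sigma_1,\dots,\Sigma_k\})\le\sqrt{2(1-\varepsilon)}\,\log b_0(\varepsilon).$$

**THEOREM 4.2.** *Let $m\ge2$ and $0<\varepsilon<1/2$. Then:*

(a) $b_0(\varepsilon)\le\beta_m(\varepsilon)\le b_0(\varepsilon)^{\sqrt{2(1-\varepsilon)}}\le\frac32b_0(\varepsilon)$.

(b) $\beta_2(\varepsilon)=b_0(\varepsilon)$.

(c) *If $\varepsilon\ge0.45$, then $\beta_m(\varepsilon)=b_0(\varepsilon)$.*

## 5. Optimality of the central functional

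For a distribution $G$ on $\mathbb R^m$ let

$$K_\varepsilon(G)=\{\Sigma\in\mathscr E_1:(1-\varepsilon)N_\Sigma(C)\le G(C)\text{ for every cone }C\}.$$

We shall see that this set is bounded. Whenever it is nonempty, define the *central functional* by

$$\mathbf V_\varepsilon(G)=c(K_\varepsilon(G)).$$

The definition does not involve $F_0$.

**THEOREM 5.1.** *Let $m\ge2$ and $0<\varepsilon<1/2$, and let the location be known.*

(a) *$\mathbf V_\varepsilon$ is equivariant. For every spherical $F_0$ with no atom at $0$, it is defined on $\mathscr F_\varepsilon(F_0)$ and $\underline b(\mathbf V_\varepsilon,F_0,\varepsilon)\le\beta_m(\varepsilon)$.*

(b) *If $F_0$ satisfies* (U), *then for every equivariant functional $\mathbf T$,*
$$\underline b(\mathbf V_\varepsilon,F_0,\varepsilon)=\beta_m(\varepsilon)\le\underline b(\mathbf T,F_0,\varepsilon).$$

The competitor $\mathbf T$ in (b) may depend on $F_0$ and $\varepsilon$, and no continuity is required of it. Thus knowing a unimodal radial density does not lower the minimax bias.

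Tyler's functional $\mathbf V_T(G)$ is the solution $V$, up to scale, of $m\,E_G[zz'/(z'V^{-1}z)\mid z\ne0]=V$.

**COROLLARY 5.1.** *For every $m\ge2$, $0<\varepsilon<1/2$ and spherical $F_0$ with no atom at $0$,*
$$\underline b(\mathbf V_\varepsilon,F_0,\varepsilon)\le\beta_m(\varepsilon)<\underline b(\mathbf V_T,F_0,\varepsilon).$$

Hence $\mathbf V_\varepsilon$ has strictly smaller maximum bias than every M-functional covered by Adrover's theorem. Table 1 shows the sizes involved. Its last two columns come from the proof of the corollary.

TABLE 1. *Bounds on the minimax bias in every dimension, and Tyler's maximum bias*

| $\varepsilon$ | $b_0$ | $b_0^{\sqrt{2(1-\varepsilon)}}$ | $b_0^2$ | Tyler, $m=2$ | Tyler, $m=5$ |
|---|---|---|---|---|---|
| 0.05 | 1.18 | 1.26 | 1.39 | 1.23 | $\ge1.46$ |
| 0.10 | 1.42 | 1.60 | 2.02 | 1.56 | $\ge2.40$ |
| 0.20 | 2.24 | 2.77 | 5.02 | 2.78 | $\infty$ |
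| 0.30 | 4.31 | 5.64 | 18.6 | 6.25 | $\infty$ |
| 0.40 | 13.9 | 17.9 | 194 | 25.0 | $\infty$ |

Theorem 4.1 does not require a common location, so we can drop the assumption that location is known. Let $\widetilde K_\varepsilon(G)$ be the set of shapes of all unimodal elliptical laws $F$, with any location, such that $(1-\varepsilon)F\le G$. When this set is nonempty, put $\widetilde{\mathbf V}_\varepsilon(G)=c(\widetilde K_\varepsilon(G))$.

**THEOREM 5.2.** *The functional $\widetilde{\mathbf V}_\varepsilon$ is equivariant and invariant under translations. If $F_0$ satisfies* (U), *then*
$$b_0(\varepsilon)\le\inf_{\mathbf T}\underline b(\mathbf T,F_0,\varepsilon)\le\underline b(\widetilde{\mathbf V}_\varepsilon,F_0,\varepsilon)\le b_0(\varepsilon)^{\sqrt{2(1-\varepsilon)}}\le\tfrac32b_0(\varepsilon),$$
*where the infimum is over all equivariant, translation invariant functionals.*

The set $K_\varepsilon$ is empty at an empirical distribution $G_n$, so a sample version of $\mathbf V_\varepsilon$ needs a tolerance. Let $q=m(m+1)/2$. Let $\mathscr C$ be the class of cones $\{z:z'Q_jz>0,\ j=1,\dots,q\}$ with $Q_j$ symmetric, and put

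$$K_n=\{\Sigma\in\mathscr E_1:(1-\varepsilon)N_\Sigma(C)\le G_n(C)+n^{-1/4}\text{ for all }C\in\mathscr C\}.$$

The estimator $\widehat V_n=c(K_n)$, defined when $K_n$ is nonempty and bounded, is equivariant.

**PROPOSITION 5.1.** *Let $F_0$ be spherical with no atom at $0$, and let the observations be i.i.d. from $G\in\mathscr F_\varepsilon(F_0)$. Almost surely, $\widehat V_n$ is defined for all large $n$ and $\limsup_n\gamma(\widehat V_n)\le\beta_m(\varepsilon)$.*

REMARK. Unlike Tyler's functional, the functionals above depend on $\varepsilon$, and we give no efficient algorithm for them. We conjecture that $\beta_m(\varepsilon)=b_0(\varepsilon)$ also for $m\ge3$ and $\varepsilon<0.45$.

## APPENDIX

**PROOF OF LEMMA 2.1.** The set $Z$ of minimizers in the definition of $r=r(K)$ is nonempty and compact. Give $\mathscr E_1$ the Riemannian distance $\|\log(\Sigma^{-1/2}V\Sigma^{-1/2})\|$. It is then a complete CAT(0) space. The midpoint of $V_0$ and $V_1$ is their geometric mean $V_0\#V_1$, which is monotone in each argument for the semidefinite order [Bhatia (2007), Chapters 4 and 6].

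Let $V_0,V_1\in Z$ and $\Sigma\in K$. There are $a_0,a_1>0$ with $a_i\Sigma\le V_i\le a_ie^r\Sigma$. Hence

$$\sqrt{a_0a_1}\,\Sigma\le V_0\#V_1\le\sqrt{a_0a_1}\,e^r\Sigma .$$

So $Z$ is geodesically convex, and is itself a bounded complete CAT(0) space. It therefore has a unique Riemannian circumcenter $c(K)\in Z$ [Bridson and Haefliger (1999), Proposition II.2.7]. Congruences preserve both metrics, so they commute with $c$. □

**PROOF OF LEMMA 3.1.** Let $U$ be the union of the ellipsoids $\{z'\Sigma^{-1}z\le1\}$, $\Sigma\in S$, and let $B$ be the unit ball. For $t>0$ the set $\{f_0(z'z)>t\}$ equals $\rho_tB$ up to a null set, for some $\rho_t\ge0$. The corresponding level set of the maximum is then $\rho_tU$. Since $\int_0^\infty\rho_t^m\operatorname{vol}(B)\,dt=1$, the integral equals $\operatorname{vol}(U)/\operatorname{vol}(B)$. This value is the same for every $f_0$, including the normal one. □

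**PROOF OF LEMMA 3.2.** *Step 1: a Fourier bound.* The method is in the spirit of Haagerup's (1981) treatment of the Khintchine inequality. For $l\in\mathbb R^n$ let $\phi_l$ be the centered normal density on $\mathbb R^n$ with covariance $\operatorname{diag}(e^{l_1},\dots,e^{l_n})$. Put $w=(1+i\tan\theta)/2$. The characteristic function of the Cauchy law gives

$$\min(x,y)=\frac1\pi\int_{-\pi/2}^{\pi/2}x^wy^{1-w}\,d\theta,\qquad x,y>0.$$

The Gaussian integral $\int\phi_l^w\phi_0^{1-w}$ has modulus $\prod_j|\cosh(l_j/2)-i\tan\theta\sinh(l_j/2)|^{-1/2}$. By Fubini's theorem,

$$\int\min(\phi_l,\phi_0)\le\frac1\pi\int_{-\pi/2}^{\pi/2}\prod_j\Big(1+\frac{\sinh^2(l_j/2)}{\cos^2\theta}\Big)^{-1/4}d\theta.\tag{A.1}$$

Taking $\sin\theta$ as the variable of integration shows that, for $y\ge0$,

$$\frac1\pi\int_{-\pi/2}^{\pi/2}\Big(1+\frac y{\cos^2\theta}\Big)^{-1/2}d\theta=\frac2\pi\arcsin\frac1{\sqrt{1+y}}.\tag{A.2}$$

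*Step 2: reduction to four coordinates.* After a linear transformation, $\Sigma_2=I$ and $\Sigma_1=\operatorname{diag}(e^{\lambda_1},\dots,e^{\lambda_m})$. Write $\Delta=\Delta(\Sigma_1,\Sigma_2)$. We may assume $\Delta>0$.

The inner product of two symmetric matrices is at most that of their ordered eigenvalue vectors. So the maximum defining $\Delta$ is attained at a diagonal matrix $\operatorname{diag}(x)\in\mathscr X$. Let $J$ be the support of $x$. Define $l\in\mathbb R^J$ by $l_j=\lambda_j-\bar\lambda$, where $\bar\lambda$ is the mean of the $\lambda_j$ over $J$.

Small changes of the coordinates of $x$ in $J$ preserve their signs. Thus $x_J$ is a local, hence global, maximizer of $y\mapsto l'y$ on the convex set $\{y\in\mathbb R^J:\sum y_j=0,\ |y|^2\le2\}$. It follows that $\Delta=\sqrt2\,|l|$ and that $l$ is a positive multiple of $x_J$. In particular, $l$ has at most two positive and at most two negative entries.

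The level sets of $f_1$ and $f_2$ are ellipsoids. The volume of the intersection of translates of two symmetric convex sets is largest when their centers coincide [Anderson (1955)]. Integrating over levels, we may therefore assume that both locations are $0$.

The set $C=\{z:\phi_l(z_J)>\phi_0(z_J)\}$ is a cone, because $\sum l_j=0$. It depends only on $z_J$, and its normal probability is unchanged when the covariance of $z_J$ is multiplied by $e^{-\bar\lambda}$. Hence

$$\int\min(f_1,f_2)\le1-N_{\Sigma_1}(C)+N_I(C)=\int\min(\phi_l,\phi_0).$$

*Step 3: the extremal spectrum.* Pad $l$ with zeros to four entries. Then $\sum l_j=0$ and $l_1l_2l_3l_4\ge0$, so

$$\sum_{i<j}l_i^2l_j^2=\tfrac14|l|^4+2l_1l_2l_3l_4\ge\tfrac14|l|^4.$$

Consequently, for every $a\ge0$,

$$\prod_j(1+al_j^2)\ge(1+a|l|^2/2)^2=\big(1+a(\Delta/2)^2\big)^2.\tag{A.3}$$

The product formula for the cosine gives

$$1+\frac{\sinh^2(t/2)}{\cos^2\theta}=\frac{|\cos(\theta+it/2)|^2}{\cos^2\theta}=\prod_{n\in\mathbb Z}\Big(1+\frac{t^2}{(2\theta-(2n+1)\pi)^2}\Big).$$

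Apply (A.3) for each $n$. The integrand in (A.1) is then at most $(1+\sinh^2(\Delta/4)/\cos^2\theta)^{-1/2}$. By (A.2), the overlap is at most $(2/\pi)\arcsin(1/\cosh(\Delta/4))=\omega(\Delta)$. □

**PROOF OF LEMMA 3.3.** Write $\varphi_i=\varphi_{\Sigma_i}$, and let $g_i=\min(\varphi_i,\varphi_3)$ for $i=1,2$. Both $\min(x,a)$ and $x-\min(x,a)$ are nondecreasing in $x$. Therefore

$$\max_i\varphi_i=\varphi_3+\tfrac12(\varphi_1-g_1+\varphi_2-g_2)+\tfrac12\big(|\varphi_1-\varphi_2|-|g_1-g_2|\big).$$

Integration gives $M=2-\bar o+v-R$, where $R=\frac12\int|g_1-g_2|\le\bar o$. It remains to prove that $R\le\pi v\sqrt{\bar o/2}$.

Put $\bar\varphi=(\varphi_1+\varphi_2)/2$ and $\rho=|\varphi_1-\varphi_2|/(\varphi_1+\varphi_2)$. The ratio $g_1/g_2$ lies between $1$ and $\varphi_1/\varphi_2$, so $|g_1-g_2|\le\rho(g_1+g_2)$. By the Cauchy–Schwarz inequality, $R^2\le\bar o\int\rho^2\bar\varphi$.

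Define $\xi\in[0,\pi/2)$ by $\cos\xi=(\int\sqrt{\varphi_1\varphi_2})^2$. Since $\sqrt{\varphi_1\varphi_2}=\sqrt{1-\rho^2}\,\bar\varphi$, Jensen's inequality gives

$$\int\rho^2\bar\varphi\le1-\cos\xi\le\xi^2/2.$$

Let $e^{l_1},\dots,e^{l_m}$ be the eigenvalues of $\Sigma_2^{-1}\Sigma_1$. The Gaussian integral above, with $\theta=0$, gives $\prod_j\cosh(l_j/2)=1/\cos\xi$. Expanding the product and using $\cos^2\theta\le1$,

$$\prod_j\Big(1+\frac{\sinh^2(l_j/2)}{\cos^2\theta}\Big)\ge1+\frac{\prod_j\cosh^2(l_j/2)-1}{\cos^2\theta}=1+\frac{\tan^2\xi}{\cos^2\theta}.$$

Now (A.1), (A.2) and the inequality $y^{1/4}\le(1+y^{1/2})/2$ yield

$$o_{12}\le\tfrac12+\tfrac1\pi\arcsin(\cos\xi)=1-\xi/\pi.$$

Thus $\xi\le\pi v$, and $R^2\le\bar o\,\pi^2v^2/2$. □

**PROOF OF LEMMA 4.1.** We may assume that $r=r(S)>0$ and, after a congruence, that $I$ attains the radius. Let $\mathscr B$ be the compact set of matrices $uu'-vv'$, where $u$ and $v$ are unit eigenvectors for the largest and smallest eigenvalues of some $\Sigma\in S$ with $\gamma(\Sigma)=e^r$. Each $B\in\mathscr B$ has $\operatorname{tr}B=0$ and $\|B\|^2=2$.

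We claim that $0$ lies in the convex hull of $\mathscr B$. Otherwise there is a symmetric $X$ with zero trace such that $\langle X,B\rangle>0$ on $\mathscr B$. We have

$$\max_{\Sigma\in S}d(e^{tX},\Sigma)=\max_{\Sigma\in S,\ |u|=|v|=1}\Big\{\log\frac{u'\Sigma u}{u'e^{tX}u}-\log\frac{v'\Sigma v}{v'e^{tX}v}\Big\}.$$

This is a maximum of smooth functions over a compact set. Its right derivative at $t=0$ is the largest derivative among the maximizers, namely $\max_{B\in\mathscr B}(-\langle X,B\rangle)<0$. This contradicts the optimality of $I$.

We can thus list members $\Sigma_i$ of $S$, possibly with repetitions, with associated matrices $B_i=u_iu_i'-v_iv_i'$ and weights $p_i>0$ summing to one, such that

$$\gamma(\Sigma_i)=e^r,\qquad\sum_ip_iB_i=0.\tag{A.4}$$

Put $A_i=\log\Sigma_i$, so that $\langle A_i,B_i\rangle=r$. By (A.4),

$$\sum_{i,j}p_ip_j\langle A_i-A_j,B_i-B_j\rangle=2r,\qquad\sum_{i,j}p_ip_j\|B_i-B_j\|^2=4.$$

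The matrix $B_i-B_j$ has zero trace and is a difference of two positive semidefinite matrices of rank at most two. So it has at most two eigenvalues of each sign, and

$$\langle A_i-A_j,B_i-B_j\rangle\le\nu(A_i-A_j)\,\|B_i-B_j\|/\sqrt2.$$

The Cauchy–Schwarz inequality now gives $\sum p_ip_j\,\nu(A_i-A_j)^2\ge2r^2$.

For symmetric $A$ and $B$, the eigenvalues of $A+B$ are majorized by those of $\log(e^{B/2}e^Ae^{B/2})$ [Araki (1990); Ando and Hiai (1994)]. The seminorm $\nu$ is a convex symmetric function of the eigenvalues, so it is monotone under majorization. Hence $\nu(A_i-A_j)\le\Delta(\Sigma_i,\Sigma_j)$. Adding the weights of repeated matrices finishes the proof. □

**PROOF OF THEOREM 4.1.** Write $\Delta_{ij}=\Delta(\Sigma_i,\Sigma_j)$ and $o_{ij}=\int\min(f_i,f_j)$. By (3.1), $o_{ij}=2-\int\max(f_i,f_j)\ge\omega(D)$. Lemma 3.2 therefore gives $\Delta_{ij}\le D$. By the concavity of $\tau$ and the same lemma,

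$$\frac{\Delta_{ij}^2}{D^2}\le\frac{\Delta_{ij}}D\le\frac{\tau(\Delta_{ij})}{\tau(D)}\le\frac{1-\varepsilon}\varepsilon(1-o_{ij}).\tag{A.5}$$

Take $p$ from Lemma 4.1. We use the second moment argument of Chung and Erdős (1952). On $\mathbb R^m\times(0,\infty)$ let $\alpha(z,t)=\sum_ip_i1\{t<f_i(z)\}$. Then $\int\alpha=1$, and the set $\{\alpha>0\}$ has measure at most $1/(1-\varepsilon)$. By the Cauchy–Schwarz inequality,

$$\sum_{i,j}p_ip_jo_{ij}=\int\alpha^2\ge1-\varepsilon.$$

Averaging (A.5), we find that the radius $r$ satisfies $2r^2\le(1-\varepsilon)D^2$. Since $D=2\log b_0$, this is the assertion. □

**PROOF OF THEOREM 4.2.** (a) Let $\Sigma_\pm=\operatorname{diag}(b_0^{\pm1/2},b_0^{\mp1/2},1,\dots,1)$. Their distance is $2\log b_0$, so their radius is at least $\log b_0$. Also

$$M(\{\Sigma_+,\Sigma_-\})=2N_{\Sigma_+}(z_1^2>z_2^2)=\frac4\pi\arctan\sqrt{b_0}=\frac1{1-\varepsilon}.$$

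This proves the first inequality. The second follows from Theorem 4.1.

For the third, put $x=(1-2\varepsilon)/(1-\varepsilon)\in(0,1)$. Then $\sqrt{b_0}=\cot(\pi x/4)\le4/(\pi x)$. By convexity, $\sqrt{2(1-\varepsilon)}=(1-x/2)^{-1/2}\le1+(\sqrt2-1)x$. Hence

$$\big(\sqrt{2(1-\varepsilon)}-1\big)\log b_0\le2(\sqrt2-1)\,x\log\frac4{\pi x}\le\frac{8(\sqrt2-1)}{\pi e}<\log\frac32.$$

(b) The argument parallels the classical comparison of mean width and circumradius; see Linhart (1977). Let $M(S)\le1/(1-\varepsilon)$ and $b=e^{r(S)}>1$. After a congruence, choose members of $S$ as in (A.4).

If the major axis of $\Sigma_j$ has angle $\theta_j$, then (A.4) says that $\sum_jp_j(\cos2\theta_j,\sin2\theta_j)=0$. So the gaps $\alpha_1,\alpha_2,\dots$ between consecutive distinct axes, taken modulo $\pi$, are at most $\pi/2$. Their sum is $\pi$.

Under $N_{\Sigma_j}$, the lines through $0$ that lie within angle $\alpha$ of the major axis, on one given side of it, have mass

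$$\Psi(\alpha)=\pi^{-1}\arctan(\sqrt b\tan\alpha).$$

The derivative $\sqrt b/\{\pi(\cos^2\alpha+b\sin^2\alpha)\}$ decreases on $[0,\pi/4]$, so $\Psi$ is concave there. Assigning each line to the nearest axis gives

$$\frac1{1-\varepsilon}\ge M(S)\ge\sum_j2\Psi(\alpha_j/2)\ge\sum_j\frac{4\alpha_j}\pi\Psi(\pi/4)=\frac4\pi\arctan\sqrt b.$$

Thus $b\le b_0$.

(c) For $\varepsilon\ge0.45$ we have $D\ge4\log\cot(\pi/22)$, so $D^2>60$. Suppose that $M(S)\le1/(1-\varepsilon)$ and $r(S)>D/2$. As in the proof of Theorem 4.1, all $\Delta_{ij}\le D$.

Let $p$ maximize $\sum p_ip_j\Delta_{ij}^2$ over probability vectors. By Lemma 4.1 the maximum $Q$ exceeds $D^2/2$. The Lagrange conditions give $\sum_jp_j\Delta_{ij}^2=Q$ for every $i$ in the support of $p$. Label as $1$ and $3$ a pair in the support with the largest $\Delta_{ij}$. Since $\sum_jp_j(\Delta_{1j}^2+\Delta_{3j}^2)=2Q$, some index in the support, labeled $2$, has $\Delta_{12}^2+\Delta_{23}^2>D^2$.

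Put $s=\Delta_{23}$ and $t=\Delta_{12}$. Interchanging $1$ and $3$ if necessary, we have

$$0<t\le s\le\Delta_{13}\le D,\qquad s^2+t^2>D^2>60.$$

In the notation of Lemma 3.3, Lemma 3.2 gives $\bar o\le\omega(s)$ and $v\ge\tau(t)$. The function $\omega$ is convex, and $|\omega'|\le\omega/4$ because $y/(1+y^2)\le\arctan y$ for $y\ge0$. Also $D-s\le t^2/(2s)$. Therefore

$$\omega(s)-\omega(D)\le\frac{\omega(s)\,t^2}{8s}.\tag{A.6}$$

We show that the maximum in Lemma 3.3 exceeds the right side of (A.6). This will give $M(S)>2-\omega(D)=1/(1-\varepsilon)$, a contradiction.

Suppose first that $t\le1.3$. Then $s>7.63$, so $\omega(s)<0.188$ and $1-\pi\sqrt{\bar o/2}>0.036$. By concavity, $v\ge t\,\tau(1.3)/1.3>0.156\,t$. Thus $v(1-\pi\sqrt{\bar o/2})>0.0056\,t$, while the right side of (A.6) is less than $0.0041\,t$.

For $t>1.3$ we use the term $v-\bar o$. Since $\omega(s)\le(4/\pi)e^{-s/4}$, it suffices to check that

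$$\tau(t)>L:=\frac4\pi e^{-s/4}\Big(1+\frac{t^2}{8s}\Big).$$

This is done in the following table. The first three rows use $s^2>60-t^2$. The last row uses $s^2>30$, $t\le s$ and the fact that $e^{-s/4}(1+s/8)$ is decreasing.

| range of $t$ | $s>$ | $L<$ | $\tau(t)>$ |
|---|---|---|---|
| $[1.3,\,1.6]$ | 7.57 | 0.201 | 0.203 |
| $[1.6,\,2.5]$ | 7.33 | 0.226 | 0.248 |
| $[2.5,\,4.2]$ | 6.50 | 0.336 | 0.374 |
| $[4.2,\,\infty)$ | 5.47 | 0.547 | 0.571 |

Hence $r(S)\le D/2=\log b_0$. □

**PROOF OF THEOREM 5.1.** (a) Let $\Sigma_1,\dots,\Sigma_k$, $k\ge2$, be distinct members of $K_\varepsilon(G)$. The sets

$$C_i=\{z:z'\Sigma_i^{-1}z<z'\Sigma_j^{-1}z\text{ for all }j\ne i\}$$

are disjoint cones that cover $\mathbb R^m$ up to a Lebesgue null set. Because the determinants are equal, $\varphi_{\Sigma_i}$ is the largest of the $k$ densities on $C_i$. Hence

$$(1-\varepsilon)M(\{\Sigma_1,\dots,\Sigma_k\})=\sum_i(1-\varepsilon)N_{\Sigma_i}(C_i)\le\sum_iG(C_i)\le1.\tag{A.7}$$

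So every finite subset of $K_\varepsilon(G)$ has radius at most $\log\beta_m(\varepsilon)$, which is finite by Theorem 4.2. Therefore $K_\varepsilon(G)$ is bounded and, if nonempty, has radius at most $\log\beta_m(\varepsilon)$.

Nonsingular linear maps carry cones to cones, so $K_\varepsilon(G)$ transforms by congruence. Lemma 2.1 then gives equivariance. If $G\in\mathscr F_\varepsilon(F_0)$, then $G(C)\ge(1-\varepsilon)F_0(C)=(1-\varepsilon)N_I(C)$ for every cone $C$. Thus $I\in K_\varepsilon(G)$, and

$$\log\gamma(\mathbf V_\varepsilon(G))=d(\mathbf V_\varepsilon(G),I)\le\log\beta_m(\varepsilon).$$

(b) Let $\mathbf T$ have finite maximum bias, and let $M(S)\le1/(1-\varepsilon)$. By Lemma 3.1,

$$g(z)=(1-\varepsilon)\max_{\Sigma\in S}f_0(z'\Sigma^{-1}z)+\big(1-(1-\varepsilon)M(S)\big)f_0(z'z)$$

is the density of a distribution $G$. If $z\sim G$ and $\Sigma\in S$, the law of $\Sigma^{-1/2}z$ dominates $(1-\varepsilon)F_0$, so it lies in $\mathscr F_\varepsilon(F_0)$. By equivariance,

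$$\log\underline b(\mathbf T,F_0,\varepsilon)\ge\max_{\Sigma\in S}d(\mathbf T(G),\Sigma)\ge r(S).$$

Taking the supremum over $S$ gives $\underline b(\mathbf T,F_0,\varepsilon)\ge\beta_m(\varepsilon)$. For $\mathbf T=\mathbf V_\varepsilon$, part (a) shows that equality holds. □

**PROOF OF COROLLARY 5.1.** First let $\varepsilon<1/m$, and contaminate $F_0$ by a point mass on the first axis. Let $Y=z_1^2/z'z$ with $z\sim F_0$. By symmetry, $\operatorname{diag}(b,1,\dots,1)$ solves Tyler's equation if and only if

$$E\frac Y{Y+b(1-Y)}=\frac{1-m\varepsilon}{m(1-\varepsilon)}.\tag{A.8}$$

This is the equation in Adrover (1998, Theorem 3.1), and it has a root $b>1$. Every proper subspace of dimension $j\ge1$ has mass less than $j/m$, so Tyler's solution is unique up to scale [Dümbgen and Tyler (2005)]. Thus $\underline b(\mathbf V_T,F_0,\varepsilon)\ge b$. Put $\eta=\varepsilon/(1-\varepsilon)$.

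If $m=2$, the left side of (A.8) is $1/(1+\sqrt b)$. Since $\tan(\pi\eta/4)<\eta<1$,

$$\sqrt b=\frac1{1-2\varepsilon}=\frac{1+\eta}{1-\eta}>\frac{1+\tan(\pi\eta/4)}{1-\tan(\pi\eta/4)}=\sqrt{b_0},$$

and Theorem 4.2(b) applies.

Now let $m\ge3$. We have $EY=1/m$ and $EY(1-Y)=(m-1)/(m(m+2))$. By the Cauchy–Schwarz inequality, the left side of (A.8) is at least $m^{-1}\{1+(b-1)(m-1)/(m+2)\}^{-1}$. This gives

$$b\ge\frac{1+2\varepsilon}{1-m\varepsilon}\ge\frac{1+2\varepsilon}{1-3\varepsilon}=\frac{1+3\eta}{1-2\eta}.$$

The logarithm of the last expression has derivative $5/(1+\eta-6\eta^2)\ge4.8$ on $[0,1/2)$. So $\log b\ge4.8\,\eta$.

On the other hand, with $x=\pi\eta/2$,

$$\log b_0=2\int_0^x\sec y\,dy\le2\sqrt{x\tan x}\le\frac{\pi\eta}{\sqrt{\cos x}}.$$

The function $(1+\eta)\cos(\pi\eta/2)$ is concave on $[0,1/2]$ and is at least $1$ at both endpoints. Since $1-\varepsilon=1/(1+\eta)$, Theorem 4.2(a) gives

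$$\log\beta_m(\varepsilon)\le\sqrt2\,\pi\eta<4.8\,\eta.$$

Finally, the neighborhoods increase with $\varepsilon$, and $b\to\infty$ as $\varepsilon\uparrow1/m$. So Tyler's maximum bias is infinite for $\varepsilon\ge1/m$, whereas $\beta_m(\varepsilon)$ is finite. □

**PROOF OF THEOREM 5.2.** Take finitely many shapes in $\widetilde K_\varepsilon(G)$, with corresponding densities $f_i$. Partitioning $\mathbb R^m$ according to which $f_i$ is largest shows that $(1-\varepsilon)\int\max_if_i\le1$. By Theorem 4.1, $\widetilde K_\varepsilon(G)$ is bounded and, if nonempty, has radius at most $\sqrt{2(1-\varepsilon)}\log b_0$.

This set is unchanged by translations and transforms by congruence under linear maps. It contains $I$ when $G\in\mathscr F_\varepsilon(F_0)$. Lemma 2.1 now gives the invariance properties and the bound on the bias of $\widetilde{\mathbf V}_\varepsilon$. The first and last inequalities follow from Theorems 5.1(b) and 4.2(a). □

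**PROOF OF PROPOSITION 5.1.** If shapes are normalized by their trace instead of their determinant, the closed $d$-balls become compact convex subsets of an affine space of dimension $q-1$. By Helly's theorem, the radius of a bounded set is the supremum of the radii of its subsets with at most $q$ elements.

It follows that $\beta_m$ is right continuous. Indeed, let $\varepsilon_n\downarrow\varepsilon$, and choose $q$-tuples $S_n$ with $M(S_n)\le1/(1-\varepsilon_n)$ and $r(S_n)\ge\log\beta_m(\varepsilon_n)-1/n$. After congruences each $S_n$ contains $I$, and the tuples are then uniformly bounded by Theorem 4.2(a). Both $M$ and $r$ are continuous on $q$-tuples. Passing to a convergent subsequence gives $\beta_m(\varepsilon)\ge\lim_n\beta_m(\varepsilon_n)$. The reverse inequality holds by monotonicity.

The members of $\mathscr C$ are intersections of $q$ positivity sets from a finite-dimensional space of functions, so $\mathscr C$ is a Vapnik–Chervonenkis class. By the inequality of Vapnik and Chervonenkis (1971) and the Borel–Cantelli lemma, almost surely

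$$\sup_{C\in\mathscr C}|G_n(C)-G(C)|\le n^{-1/4}$$

for all large $n$. For such $n$ we have $I\in K_n$.

If $S\subset K_n$ has between $2$ and $q$ elements, the cones in (A.7) belong to $\mathscr C$. Hence $(1-\varepsilon)M(S)\le1+qn^{-1/4}$. Define $\varepsilon_n$ by $1-\varepsilon_n=(1-\varepsilon)/(1+qn^{-1/4})$. Once $\varepsilon_n<1/2$, the set $K_n$ is bounded and $r(K_n)\le\log\beta_m(\varepsilon_n)$. Therefore $\gamma(\widehat V_n)\le\beta_m(\varepsilon_n)$ for all large $n$, and the right side tends to $\beta_m(\varepsilon)$. □

## REFERENCES

ADROVER, J. G. (1998). Minimax bias-robust estimation of the dispersion matrix of a multivariate distribution. *Ann. Statist.* **26** 2301–2320.

ADROVER, J. G. and RUIZ, M. (2025). Bias robustness of depth estimators in multivariate settings. arXiv:2505.07383.

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

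ANDO, T. and HIAI, F. (1994). Log majorization and complementary Golden–Thompson type inequalities. *Linear Algebra Appl.* **197/198** 113–131.

ARAKI, H. (1990). On an inequality of Lieb and Thirring. *Lett. Math. Phys.* **19** 167–170.

BHATIA, R. (2007). *Positive Definite Matrices*. Princeton Univ. Press.

BRIDSON, M. R. and HAEFLIGER, A. (1999). *Metric Spaces of Non-Positive Curvature*. Springer, Berlin.

CHEN, M., GAO, C. and REN, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46** 1932–1960.

CHUNG, K. L. and ERDŐS, P. (1952). On the application of the Borel–Cantelli lemma. *Trans. Amer. Math. Soc.* **72** 179–186.

DEVROYE, L., MEHRABIAN, A. and REDDAD, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

DONOHO, D. L. and LIU, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16** 552–586.

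DÜMBGEN, L. and TYLER, D. E. (2005). On the breakdown properties of some multivariate M-functionals. *Scand. J. Statist.* **32** 247–264.

HAAGERUP, U. (1981). The best constants in the Khintchine inequality. *Studia Math.* **70** 231–283.

HE, X. and SIMPSON, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

LINHART, J. (1977). Kantenlängensumme, mittlere Breite und Umkugelradius konvexer Körper. *Arch. Math.* **29** 558–560.

MARONNA, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* **4** 51–67.

MARONNA, R. A., STAHEL, W. A. and YOHAI, V. J. (1992). Bias-robust estimators of multivariate scatter based on projections. *J. Multivariate Anal.* **42** 141–161.

MARONNA, R. A. and YOHAI, V. J. (1990). The maximum bias of robust covariances. *Comm. Statist. Theory Methods* **19** 3925–3933.

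MOSTAJERAN, C., GRUSSLER, C. and SEPULCHRE, R. (2020). Geometric matrix midranges. *SIAM J. Matrix Anal. Appl.* **41**. arXiv:1907.04188.

RIEDEL, M. (1991). Bias-robustness in parametric models generated by groups. *Statistics* **22** 559–578.

TYLER, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* **15** 234–251.

VAPNIK, V. N. and CHERVONENKIS, A. YA. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.
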